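# The Exact Jacobi–Davidson Method for Canonical Correlation Analysis: Optimal Cubic Bounds and Global Convergence of the Ritz Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobi–Davidson method for canonical correlation analysis, with exactly solved correction equations, is known to converge cubically in an unspecified neighborhood of a simple eigenpair. For the largest canonical correlation, of any multiplicity, we determine the exact worst case of one step whenever the Ritz value exceeds the next distinct correlation. An explicit error measure $e<1$ then satisfies $e_+\le e^3$, and this range of Ritz values cannot be enlarged. We also prove that, from every start with a positive Ritz value, the Ritz values converge to some canonical correlation. That convergence is at least linear, and it is finite or cubic, for all multiplicities, after a change of projector. A bound for clustered correlations and an explicit refinement of the known local theorem are included.

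**Keywords:** canonical correlation analysis; Jacobi–Davidson; cubic convergence; global convergence; multiple singular values

## 1. Introduction

Canonical correlation analysis (CCA) [1] measures how strongly two sets of features, observed on the same samples, are linearly related. Given centered data $S_a\in\mathbb R^{m\times d}$ and $S_b\in\mathbb R^{n\times d}$, put $A=S_aS_a^T$, $B=S_bS_b^T$ and $C=S_aS_b^T$. We assume that $m\ge n\ge2$, that $C\ne0$, and that $A$ and $B$ are positive definite, after regularization if necessary. The leading canonical weight vectors solve

$$\max\ x^TCy\quad\text{subject to}\quad x^TAx=y^TBy=1. \tag{1}$$

The stationary points of (1) are eigenvectors $z=[x;y]$ of

$$Kz=\lambda Mz,\qquad K=\begin{bmatrix}0&C\\C^T&0\end{bmatrix},\quad M=\begin{bmatrix}A&0\\0&B\end{bmatrix}. \tag{2}$$

Teng and Zhang [2] solve (2) by a Jacobi–Davidson method [3], called JDCCA, which factorizes neither $A$ nor $B$. In whitened coordinates its correction equation is that of Hochstenbach's method for the singular value decomposition [4]. Their main theorem [2] (Theorem 3), like its counterpart in [4], concerns a simple eigenvalue. If $\tilde x$ and $\tilde y$ make angles $\mathcal O(\varepsilon)$ with $x$ and $y$, then the exact corrections $s$ and $t$ satisfy

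$$\sin\angle_A(x,\tilde x+s)=\mathcal O(\varepsilon^3),\qquad \sin\angle_B(y,\tilde y+t)=\mathcal O(\varepsilon^3). \tag{3}$$

This gives no constant and no region of convergence, and it does not cover repeated correlations.

More recent work treats the accuracy needed in the inner iterations [5], correction equations that are easier to solve near clusters [6,7], and the local quadratic convergence of a randomized variant [8]. More is known for the ordinary symmetric eigenvalue problem. There the Rayleigh quotient iteration is cubic for any multiplicity [9]. If $\lambda>\mu$ are the two largest eigenvalues and the Rayleigh quotient $\theta$ exceeds $(\lambda+\mu)/2$, one step reduces $(\lambda-\theta)/(\theta-\mu)$ to at most its cube; see Notay [10]. Aishima [11], building on [12], proved global convergence results for restarted Jacobi–Davidson methods. These results do not transfer to JDCCA. Its correction obeys two orthogonality constraints, so it is not a Rayleigh quotient step for (2). Examples 2 and 3 below show that this difference can destroy cubic estimates.

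In this paper we prove the following results, in exact arithmetic and, except in item 3, with exact corrections.

1. Let $\lambda$ be the largest canonical correlation, of any multiplicity, and $\mu$ the next distinct one. For every Ritz value $\theta\in(\mu,\lambda)$, Theorem 1 gives in closed form the smallest possible next Ritz value. Cubic convergence on the whole interval follows, with optimal constants. This is our main result.
2. If the leading correlations are clustered, a bound of the same form holds, independently of the gaps inside the cluster, until the error is comparable to the cluster width (Theorem 2).
3. At any simple nonzero correlation, Theorem 3 replaces (3) by an explicit bound that contains the product of the two errors and allows inexact solves.
4. From every start with $\theta>0$, the Ritz values converge to a canonical correlation (Theorem 4). With a single orthogonality constraint they do so finitely or cubically, with no hypothesis on the spectrum (Theorem 5).

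To our knowledge, the exact worst-case bound is new even for symmetric eigenvalue problems. Its proof combines the classical exactness of block Gauss quadrature [13] with a normal form for the two-sided correction.

Section 2 fixes notation and states a scalar lemma. Section 3 describes the method and presents the results. Section 4 contains exact examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Preliminaries

For positive definite $W$, we write $\|\cdot\|_W$, $\perp_W$ and $\angle_W$ for the norm, orthogonality and acute angle defined by $x^TWy$. Without a subscript they are Euclidean. Let $A=R_A^TR_A$ and $B=R_B^TR_B$, and set

$$T=R_A^{-T}CR_B^{-1},\qquad H=\begin{bmatrix}0&T\\T^T&0\end{bmatrix}. \tag{4}$$

The canonical correlations $\lambda_1\ge\dots\ge\lambda_n$ are the singular values of $T$, and $x_i,y_i$ denote corresponding weight vectors. We put $\lambda_{n+1}=0$. Both (2) and $H$ have the eigenvalues $\pm\lambda_1,\dots,\pm\lambda_n$ and $m-n$ further zeros. The *whitened coordinates* $R_Ax$ and $R_By$ turn $(A,B,C)$ into $(I,I,T)$. They are used only in the analysis.

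To a triple $\ell<\mu<\lambda$ we attach the functions

$$\omega(\xi)=(\xi-\ell)(\xi-\mu)(\xi-\lambda),\qquad e(\xi)=\frac{(\mu-\ell)(\lambda-\xi)}{(\lambda-\ell)(\xi-\mu)+(\lambda-\mu)(\xi-\ell)}. \tag{5}$$

Thus $e$ is the Möbius map that sends $\ell,\mu,\lambda$ to $-1,1,0$. It decreases from $1$ to $0$ on $[\mu,\lambda]$ and will be our error measure. For $0\le\varepsilon\le1$, define

$$\Psi(\varepsilon)=\frac{2\varepsilon^3}{2+(1-\varepsilon^2)\left(\sqrt{1+3\varepsilon^2}-1\right)}\ \le\ \varepsilon^3. \tag{6}$$

The following lemma is proved in Appendix A.1.

**Lemma 1.** *Let $\mu<\theta<\lambda$ and $\Gamma=\max_{\ell\le\xi\le\mu}\omega(\xi)/(\theta-\xi)^3$. For $\sigma\in[\theta,\lambda]$,*

$$-\omega(\sigma)\le\Gamma(\sigma-\theta)^3\quad\Longleftrightarrow\quad e(\sigma)\le\Psi(e(\theta)), \tag{7}$$

*and equality on one side is equivalent to equality on the other.*

## 3. The Main Results

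### 3.1. Correction Equation and Subspace Extraction

Let $\|\tilde x\|_A=\|\tilde y\|_B=1$ and $\theta=\tilde x^TC\tilde y>0$. A negative $\theta$ is removed by changing the sign of $\tilde y$. Put $\tilde z=[\tilde x;\tilde y]$, $r=[r_a;r_b]=(K-\theta M)\tilde z$, and

$$\Pi=\operatorname{diag}(I-\tilde x\tilde x^TA,\ I-\tilde y\tilde y^TB),\qquad G=\Pi^T(K-\theta M)\Pi.$$

A *correction* is a triple $(\tau,s,t)\ne0$, with $\tau\in\{0,1\}$, such that

$$G\,[s;t]=-\tau r,\qquad s\perp_A\tilde x,\quad t\perp_B\tilde y. \tag{8}$$

For $\tau=1$ this is the correction equation of [2]. If that equation has no solution, then (8) has a nonzero solution with $\tau=0$. Hence a correction always exists, and our results hold for every choice of it.

**Algorithm 1** (one exact JDCCA step).

1. Compute a correction $(\tau,s,t)$.
2. Choose subspaces $\mathcal U\supseteq\operatorname{span}\{\tilde x,s\}$ and $\mathcal V\supseteq\operatorname{span}\{\tilde y,t\}$.
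3. Solve (1) over $\mathcal U\times\mathcal V$. Return the maximum $\theta_+$ and a maximizer $\tilde z_+=[\tilde x_+;\tilde y_+]$.

Step 2 covers the unrestarted method and every restart that keeps the current Ritz vectors. Clearly $\theta\le\theta_+\le\lambda_1$. Repeated steps produce sequences $\theta_k$, $\tilde z_k$ and $r_k$.

In whitened coordinates we write $u,v$ for $\tilde x,\tilde y$, and set $p=\tau u+s$ and $q=\tau v+t$. Then (8) says that, for some scalars $\alpha$ and $\beta$,

$$Tq=\theta p+\alpha u,\qquad T^Tp=\theta q+\beta v. \tag{9}$$

The next lemma, proved in Appendix A.2, reduces one step to a few scalars.

**Lemma 2.** *There are numbers $\sigma_1=\sigma$ and $\sigma_2=c$, unit vectors $(u_1,u_2)$ and $(v_1,v_2)$, and $\kappa>0$ with*

$$\theta\le\sigma\le\theta_+,\qquad |c|\le\min\{\sigma,\lambda_2\},\qquad\theta=\sigma u_1v_1+cu_2v_2,$$

*such that the following holds. If $f$ is a polynomial of degree at most three, with even part $f_{\rm e}$ and odd part $f_{\rm o}$, and if $w=[ap;bq]$ with $a,b\in\mathbb R$, then*

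$$w^Tf(H)w=\kappa\sum_{i=1}^2(u_iv_i)^2\left[f_{\rm e}(\sigma_i)(a^2v_i^2+b^2u_i^2)+2f_{\rm o}(\sigma_i)\,ab\,u_iv_i\right]. \tag{10}$$

### 3.2. Convergence to the Largest Correlation

The results of this subsection are proved in Appendix A.3, except for Theorem 1(c), which is Example 1.

**Theorem 1.** *Let $\lambda=\lambda_1$, let $\mu$ be the largest of $\lambda_2,\dots,\lambda_{n+1}$ that is smaller than $\lambda$, and suppose that $\mu<\theta<\lambda$.*

*(a) Whatever the multiplicity of $\lambda$, every step of Algorithm 1 satisfies*

$$e(\theta_+)\le\Psi(e(\theta))\le e(\theta)^3, \tag{11}$$

*where $e$ is defined by (5) with $\ell=-\lambda$.*

*(b) If $\lambda$ is simple, $\mu>0$ and $\theta\ge\lambda/3$, then (11) also holds with $\ell=-\mu$, that is, for*

$$e(\xi)=\frac{\mu(\lambda-\xi)}{\lambda\xi-\mu^2}.$$

*(c) For all $0\le\mu<\theta<\lambda\le1$, there are a problem with $m=n=3$ and a step for which $e(\theta_+)=\Psi(e(\theta))$ in (a). If $\mu>0$, the same is true of (b), with $\lambda$ simple.*

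**Corollary 1.** *Let $\mathcal E$ be the eigenspace of (2) for $\lambda=\lambda_1$, let $e$ be as in Theorem 1(a), and let $\theta_0>\mu$. Then $e(\theta_0)<1$ and, for all $k\ge0$,*

$$\sin^2\angle_M(\tilde z_k,\mathcal E)\le\frac{\lambda-\theta_k}{\lambda-\mu}\le4\,e(\theta_0)^{3^k},$$

$$\sin\angle_M(\tilde z_{k+1},\mathcal E)\le2\left(\frac{2\lambda}{\lambda-\mu}\right)^{3/2}\sin^3\angle_M(\tilde z_k,\mathcal E).$$

We add four comments.

1. The condition $\theta_0>\mu$ cannot be relaxed to $\theta_0\ge\mu$. The weight vectors for $\mu>0$ admit the correction $s=t=0$, and with the smallest subspaces the iteration stays there.
2. As $\theta\to\lambda$, the worst value of $(\lambda-\theta_+)/(\lambda-\theta)^3$ tends to $\left(\frac{\lambda+\mu}{4\lambda(\lambda-\mu)}\right)^2$ in case (a), and to $\left(\frac{\mu}{\lambda^2-\mu^2}\right)^2$ in case (b). Both are less than a quarter of the constant $(\lambda-\mu)^{-2}$ of the Rayleigh quotient iteration.
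3. The initial Ritz value may be closer to $\mu$ than to $\lambda$. For $\lambda=0.9$, $\mu=0.6$ and $\theta_0=0.7$, we have $e(\theta_0)=5/11$. Three steps then give $\lambda-\theta_3<10^{-9}$ in every dimension.
4. Exact deflation, as in [2], produces another problem of the form (2). Theorem 1 therefore applies to each wanted nonzero correlation in turn.

When $\lambda_1$ is nearly multiple, the interval $(\mu,\lambda)$ is short. The next theorem uses the gap below a whole cluster instead.

**Theorem 2.** *Let $1\le j\le n$ and $\lambda_{j+1}<\nu<\theta<\lambda_1$. For every step of Algorithm 1, either*

$$\lambda_1^2-\theta_+^2\le\frac{\lambda_1-\lambda_{j+1}}{\nu-\lambda_{j+1}}\,(\lambda_1^2-\lambda_j^2), \tag{12}$$

*or (11) holds with $e$ defined by the triple $(-\lambda_1,\nu,\lambda_1)$.*

For $\nu=(\lambda_1+\lambda_{j+1})/2$, the right-hand side of (12) is $2(\lambda_1^2-\lambda_j^2)$.

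### 3.3. Local Convergence to Other Correlations

Fix $i\le n$, and let $\varphi=\angle_A(x_i,\tilde x)$, $\psi=\angle_B(y_i,\tilde y)$ and $\varepsilon=\max\{\varphi,\psi\}$. Remove one copy each of $\lambda_i$ and $-\lambda_i$ from the eigenvalues of (2), and let $\gamma$ be the distance from $\theta$ to those that remain.

**Theorem 3.** *Suppose that $\gamma\cos\varepsilon>\|r\|_{M^{-1}}\sin\varepsilon$. Then there is exactly one correction, and it has $\tau=1$. Moreover, for any $s\perp_A\tilde x$ and $t\perp_B\tilde y$, with inner residual $\rho=G[s;t]+r$,*

$$\left(\sin^2\angle_A(x_i,\tilde x+s)+\sin^2\angle_B(y_i,\tilde y+t)\right)^{1/2}\le\frac{\|r\|_{M^{-1}}\sin\varphi\,\sin\psi+\|\rho\|_{M^{-1}}}{\gamma\cos\varepsilon-\|r\|_{M^{-1}}\sin\varepsilon}. \tag{13}$$

The proof is in Appendix A.4. At a simple nonzero correlation, $\gamma$ stays away from zero as $\varepsilon\to0$, and $\|r\|_{M^{-1}}=\mathcal O(\varepsilon)$. For $\rho=0$ the bound is therefore $\mathcal O(\varphi\psi\varepsilon)$. This contains (3), and it is smaller when one view is more accurate than the other. Products of this kind are known for the two-sided Rayleigh quotient iteration [14].

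### 3.4. Global Convergence

The next two theorems are proved in Appendices A.5 and A.6.

**Theorem 4.** *Apply Algorithm 1 repeatedly, from any start with $\theta_0>0$.*

*(a) Whenever $\lambda_{i+1}<\theta_k<\lambda_i$,*

$$\theta_{k+1}-\theta_k\ge\frac{(\lambda_i-\theta_k)(\theta_k-\lambda_{i+1})}{3\lambda_i}. \tag{14}$$

*Hence $\theta_k$ converges, at least linearly, to a canonical correlation $\lambda_*>0$.*

*(b) Suppose also that $r_a\in\mathcal U$ and $r_b\in\mathcal V$ in every step. Then $r_k\to0$. If moreover $\lambda_*$ is simple, with eigenvector $z_*$, then $\angle_M(\tilde z_k,z_*)\to0$ and*

$$\lambda_*-\theta_{k+1}=\mathcal O\big((\lambda_*-\theta_k)^3\big),\qquad\sin\angle_M(\tilde z_{k+1},z_*)=\mathcal O\big(\sin^3\angle_M(\tilde z_k,z_*)\big).$$

If $\lambda_*=\lambda_1$, Corollary 1 gives cubic convergence without the hypotheses of (b). In the other spectral gaps, Example 2 shows that a single step may reduce the error only by a constant factor. The second orthogonality constraint is responsible for this, as the last theorem shows.

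**Theorem 5.** *In (8), replace $\Pi$ by the ordinary Jacobi–Davidson projector $I-\frac12\tilde z\tilde z^TM$, and replace the two constraints by $[s;t]\perp_M\tilde z$. If $\lambda_{i+1}<\theta<\lambda_i$, then either $\theta_+\ge\lambda_i$, or (11) holds with $e$ defined by the triple $(-\lambda_1,\lambda_{i+1},\lambda_i)$. Consequently, for every problem and every start with $\theta_0>0$, the Ritz values of this variant converge to a canonical correlation, either in finitely many steps or cubically.*

## 4. Examples

The examples are exact. We take $A=B=I_3$ and $C=T$, and use the smallest subspaces in Algorithm 1. Every $T$ with $\|T\|\le1$ comes from centered data, because $I+H$ is then a Gram matrix. Rescaling $T$ does not change the iterated vectors.

**Example 1** (proof of Theorem 1(c)). Let $\ell=-\lambda$, or let $\ell=-\mu$ with $\mu>0$. Let $c\in(\ell,\mu)$ attain the maximum $\Gamma$ in Lemma 1. Then $|c|<\theta$. This is clear for $\ell=-\mu$. For $\ell=-\lambda$, it holds because the logarithmic derivative of $\omega(\xi)/(\theta-\xi)^3$,

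$$\frac{-2\xi}{\lambda^2-\xi^2}-\frac1{\mu-\xi}+\frac3{\theta-\xi},$$

is positive on $(-\lambda,-\theta/2]$.

Define $\sigma\in(\theta,\lambda)$ by $e(\sigma)=\Psi(e(\theta))$, and put

$$X=\sqrt{\frac{\sigma-\theta}{\theta-c}},\qquad b=\sqrt{\frac{\omega(c)}{\sigma-c}},\qquad T=\begin{bmatrix}\sigma&0&bX^3\\0&c&b\\bX^3&b&\lambda+\mu+\ell-\sigma-c\end{bmatrix}.$$

Lemma 1 gives $-\omega(\sigma)=X^6\omega(c)$. The characteristic polynomial of $T$ therefore agrees with $\omega$ at $\sigma$ and $c$. It also has the same two leading coefficients, so it equals $\omega$. Thus the canonical correlations are $\lambda$, $\mu$ and $|\ell|$.

Take $u=v=(1,X,0)^T/\sqrt{1+X^2}$ and $p_0=(1,-X^3,0)^T$. Then $u^TTv=\theta$ and $(T-\theta I)p_0=(\sigma-\theta)(1,X,0)^T$. By (9), a multiple of $[p_0;p_0]$ gives a correction. Both search spaces are spanned by the first two coordinate vectors, so $\theta_+=\max\{\sigma,|c|\}=\sigma$, as required.

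**Example 2** (no cubic bound for Ritz values in an interior gap). Let $X=1/\sqrt2$, and let $Y\to X$ with $Y\neq X$. Take unit vectors

$$u\parallel(1,X,0)^T,\quad v\parallel(1,Y,0)^T,\quad a\parallel(XY^2,1)^T,\quad b\parallel(X^2Y,1)^T$$

with nonnegative entries, and set

$$T=\begin{bmatrix}I_2&a\\b^T&0\end{bmatrix}.$$

Formula (A2) below, with $\sigma=c=1$, gives $p\parallel(1,-XY^2,0)^T$ and $q\parallel(1,-X^2Y,0)^T$, with $\tau\ne0$. The third entries of $Tq$ and $T^Tp$ vanish, so (9) holds and $\theta_+=1$.

The characteristic polynomial of $T^TT-I$ is $\xi^3-\xi^2-\xi+\sin^2\angle(a,b)$. Hence the correlations tend to the distinct values $(\sqrt5+1)/2$, $1$ and $(\sqrt5-1)/2$, and

$$\lambda_2^2-1\sim\sin^2\angle(a,b)\sim\tfrac{16}{81}(X-Y)^2,\qquad1-\theta^2\sim\tfrac49(X-Y)^2.$$

Thus $\lambda_2-\theta\to0$, while $(\lambda_2-\theta_+)/(\lambda_2-\theta)\to4/13$. The one-step bound of Theorem 5 is therefore false for the original correction equation.

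**Example 3** (failure of (3) at a multiple interior correlation). For small $\varepsilon>0$, let $\theta=1-\varepsilon^2$, $T=\operatorname{diag}(1,1,5\theta/4)$, and

$$u=\big(\sqrt{1-4\varepsilon^2}\cos\chi,\ \sqrt{1-4\varepsilon^2}\sin\chi,\ 2\varepsilon\big)^T,\qquad v=\big(\sqrt{1-\varepsilon^2}\cos\chi,\ -\sqrt{1-\varepsilon^2}\sin\chi,\ \varepsilon\big)^T.$$

Choose $\chi\sim\varepsilon/\sqrt2$ so that $u^TTv=\theta$. Both vectors are within $\mathcal O(\varepsilon)$ of the weight vector $(1,0,0)^T$.

With $S=(T^2-\theta^2I)^{-1}$, Equation (9) gives $p=S(\theta\alpha u+\beta Tv)$ and $q=S(\alpha Tu+\theta\beta v)$. Since $u^Tr_a=v^Tr_b=0$, we find

$$u^TSr_a=-v^TSr_b=\tfrac32\theta\varepsilon^2(S_{11}-S_{33})\ne0.$$

The constraint $0=u^Tp-v^Tq=-(\alpha+\beta)u^TSr_a$ forces $\alpha=-\beta$. So the correction is unique, it has $\tau=1$, and $p=\beta Sr_a$. The three entries of $Sr_a$ are $\mathcal O(1)$, $-(1+o(1))/(\sqrt2\varepsilon)$ and $-(4/3+o(1))\varepsilon$. The angle between $p$ and the whole singular subspace for the correlation $1$ is therefore asymptotic to $\frac{4\sqrt2}{3}\varepsilon^2$, which is not $\mathcal O(\varepsilon^3)$.

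## 5. Conclusions

For the largest canonical correlation, the local estimate (3) has been replaced by an attained bound. It holds for every multiplicity and for every Ritz value above the next distinct correlation. From any start with a positive Ritz value, the Ritz values converge to a canonical correlation, though not necessarily to the largest. With $A$ and $B$ equal to identity matrices, the results apply to the method of [4] with standard extraction of the largest Ritz value.

Two questions remain open. For simple $\lambda_1$ and $\mu<\theta<\lambda_1/3$, Theorem 1(a) applies, but we have not found the exact worst case among such problems. When the limit is an interior correlation, we have proved that the residuals tend to zero only if they are included in the search spaces.

## Appendix A

We work in whitened coordinates throughout. Note that $\theta_+$ is the maximum of the Rayleigh quotient of $H$ on $\mathcal U\times\mathcal V$.

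### Appendix A.1

**Proof of Lemma 1.** Both inequalities in (7) fail at $\sigma=\theta$, so let $\sigma>\theta$. Put $\varepsilon=e(\theta)\in(0,1)$, and let $N(\xi)$ be the denominator in (5). For a constant $\kappa_0>0$,

$$1-e=\frac{2(\lambda-\ell)(\xi-\mu)}N,\qquad1+e=\frac{2(\lambda-\mu)(\xi-\ell)}N,\qquad\varepsilon-e=\frac{\kappa_0(\xi-\theta)}N.$$

In the Möbius variable $\zeta=1/(\varepsilon-e(\xi))$, the function $\omega(\xi)/(\theta-\xi)^3$ is therefore a positive constant times

$$f(\zeta)=e(1-e^2)\zeta^3=(\varepsilon\zeta-1)\big((1-\varepsilon)\zeta+1\big)\big((1+\varepsilon)\zeta-1\big).$$

Expanding, $f(\zeta)=\varepsilon(1-\varepsilon^2)\zeta^3-(1-3\varepsilon^2)\zeta^2-3\varepsilon\zeta+1$.

The interval $[\ell,\mu]$ corresponds to the interval between the two smaller roots of $f$, and $(\theta,\lambda]$ corresponds to $[1/\varepsilon,\infty)$. Put $R=\sqrt{1+3\varepsilon^2}$. On the first interval, $f$ is largest at its smaller critical point $\zeta_0$. Comparing the coefficients of $\zeta^2$ gives

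$$f(\zeta)-f(\zeta_0)=\varepsilon(1-\varepsilon^2)(\zeta-\zeta_0)^2(\zeta-\zeta_1),\qquad\zeta_0=\frac{1-3\varepsilon^2-R}{3\varepsilon(1-\varepsilon^2)},\quad\zeta_1=\frac{1-3\varepsilon^2+2R}{3\varepsilon(1-\varepsilon^2)}.$$

So the left inequality in (7) is equivalent to $\zeta(\sigma)\le\zeta_1$, with the same case of equality. This in turn means

$$e(\sigma)\le\varepsilon-\frac1{\zeta_1}=\frac{2\varepsilon(R-1)}{2+2R-R^2}=\frac{6\varepsilon^3}{6+(R-1)(4-R^2)}=\Psi(\varepsilon).\qquad\square$$

### Appendix A.2

**Proof of Lemma 2.** Append a zero row and a zero column to $T$, and a zero entry to each vector. This preserves (9) and $w^Tf(H)w$. Let $\mathcal U_2=\operatorname{span}\{u,s\}$ and $\mathcal V_2=\operatorname{span}\{v,t\}$. If $s=0$ or $t=0$, complete the corresponding space to dimension two with the new coordinate vector. This does not change the norm of the compression $\hat T$ of $T$ to these spaces.

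Choose orthonormal bases in which $\hat T=\operatorname{diag}(\sigma,c)$ with $\sigma\ge c\ge0$. Then $\theta\le\sigma\le\theta_+$, and $c\le\lambda_2$ by interlacing. In these bases write

$$u=(u_1,u_2)=(\cos\varphi,\sin\varphi),\quad v=(v_1,v_2)=(\cos\psi,\sin\psi),\quad s=s_0(-u_2,u_1),\quad t=t_0(-v_2,v_1).$$

Multiply the two equations (9) by $(-u_2,u_1)$ and $(-v_2,v_1)$, respectively. The difference and the sum of the results are

$$\begin{aligned}(\sigma+c)\left[\tau\sin(\varphi-\psi)+(s_0-t_0)\cos(\varphi-\psi)\right]&=0,\\(\sigma-c)\left[\tau\sin(\varphi+\psi)+(s_0+t_0)\cos(\varphi+\psi)\right]&=0.\end{aligned}\tag{A1}$$

The first bracket vanishes, and so does the second if $c<\sigma$. If $c=\sigma$, rotate both bases by a common angle. This changes $\varphi+\psi$ arbitrarily and fixes $\hat T$, $\varphi-\psi$, $\tau$, $s_0$ and $t_0$. Hence we may assume that the second bracket vanishes in this case too.

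Since $2\theta=(\sigma+c)\cos(\varphi-\psi)+(\sigma-c)\cos(\varphi+\psi)$ is positive, the two cosines are not both zero. The brackets are thus independent linear forms in $(\tau,s_0,t_0)$. Their common kernel is spanned by $(u_1^2-v_2^2,\,-u_1u_2,\,-v_1v_2)$. Consequently, for some $\kappa_1\ne0$,

$$p=\kappa_1(u_1v_1^2,\ -u_2v_2^2),\qquad q=\kappa_1(u_1^2v_1,\ -u_2^2v_2). \tag{A2}$$

Let $\hat H$ be the compression of $H$ to $\mathcal U_2\times\mathcal V_2$. By (9), this space contains both $w$ and $Hw=[bTq;aT^Tp]$, so $Hw=\hat Hw$. Since $w^TH^2w=\|Hw\|^2$ and $w^TH^3w=(Hw)^TH(Hw)$, we obtain $w^Tf(H)w=w^Tf(\hat H)w$. Inserting (A2) gives (10) with $\kappa=\kappa_1^2$. $\square$

### Appendix A.3

We use the quantities of Lemma 2 and write $\lambda=\lambda_1$. The following lemma is the core of the argument.

**Lemma A1.** *Suppose that $0\le\nu<\theta$, that $\sigma<\lambda$, and that for all real $a$ and $b$,*

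$$\sum_{i=1}^2(\lambda^2-\sigma_i^2)(u_iv_i)^2\left[\nu(a^2v_i^2+b^2u_i^2)-2\sigma_i\,ab\,u_iv_i\right]\ge0. \tag{A3}$$

*Then $e(\sigma)\le\Psi(e(\theta))$, where $e$ is defined by the triple $(-\lambda,\nu,\lambda)$.*

**Proof.** Suppose that one of the products $u_iv_i$ is zero. The other index $j$ then has $\sigma_ju_jv_j=\theta$, so $|\sigma_j|>\nu$ and the form (A3) is indefinite. Hence $u_1,u_2,v_1,v_2$ are all nonzero.

Changing the signs of $(u_2,c)$, or of $(v_2,c)$, preserves Lemma 2 and (A3). So we may assume that $X=u_2/u_1$ and $Y=v_2/v_1$ are positive. Put

$$P=XY,\qquad\Delta=\frac XY+\frac YX-2\ge0,\qquad Q=\frac{\lambda^2-c^2}{\lambda^2-\sigma^2}P^3\ge P^3.$$

After $a$ and $b$ are replaced by $a/v_1$ and $b/u_1$, inequality (A3) reads

$$\nu(1+QY/X)a^2+\nu(1+QX/Y)b^2-2(\sigma+cQ)ab\ge0.$$

The determinant of this form is nonnegative. Also $\theta^2=(\sigma+cP)^2/((1+X^2)(1+Y^2))$. These two facts say that

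$$|F(Q)|\le\nu<\theta=|F(P)|,\qquad\text{where}\quad F(\zeta)=\frac{\sigma+c\zeta}{\sqrt{(1+\zeta)^2+\Delta\zeta}}. \tag{A4}$$

We claim that $Q\ge P$ and $F(P)=\theta$. The derivative $F'(\zeta)$ has the sign of

$$-(\sigma-c)(1+\zeta)-\tfrac12\Delta(\sigma-c\zeta).$$

So $F$ is nonincreasing on $[0,1]$, and on all of $[0,\infty)$ if $c\le0$.

- If $P<1$, then $\sigma+cP>0$. Thus $F(P)=\theta>F(Q)$, which forces $Q>P$.
- If $P\ge1$, then $Q\ge P^3\ge P$. If $F(P)$ were $-\theta$, we would have $c<0$ and hence $F(Q)\le-\theta$, contrary to (A4).

This proves the claim. Since $F(P)=\theta$ and $\Delta\ge0$, there is $h\ge1$ with $\sigma+cP=\theta(1+hP)$. It satisfies

$$\sigma-\theta=P(h\theta-c),\qquad\Delta=(h-1)\big(2+(h+1)P\big). \tag{A5}$$

As $Q\ge P$, the second identity gives $(1+Q)^2+\Delta Q\le(1+hQ)^2$. By (A4), $\sigma+cQ\le\nu(1+hQ)$, that is,

$$0<\sigma-\nu\le Q(h\nu-c).$$

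In particular, $c/h\in(-\lambda,\nu)$. Let $\omega(\xi)=(\lambda^2-\xi^2)(\nu-\xi)$, and let $\Gamma$ be the corresponding constant of Lemma 1. Multiplying the last inequality by $\lambda^2-\sigma^2$, and using $h\ge1$ and (A5), we obtain

$$-\omega(\sigma)\le P^3(\lambda^2-c^2)(h\nu-c)\le P^3h\,\omega(c/h)\le\Gamma P^3h(\theta-c/h)^3=\frac{\Gamma(\sigma-\theta)^3}{h^2}\le\Gamma(\sigma-\theta)^3.$$

Lemma 1 completes the proof. $\square$

**Proof of Theorem 1(a,b).** Since $\sigma\le\theta_+\le\lambda$, it suffices to bound $e(\sigma)$. We may assume that $\sigma<\lambda$.

(a) The cubic $f(\xi)=(\lambda^2-\xi^2)(\mu-\xi)$ is nonnegative on the spectrum of $H$, which lies in $[-\mu,\mu]\cup\{\pm\lambda\}$. So (10) gives (A3) with $\nu=\mu$, and Lemma A1 applies.

(b) The argument for (a) still applies, so we keep $X,Y,P,\Delta,h$ and (A5). Now $|c|\le\lambda_2=\mu<\theta$.

The cubic $\omega(\xi)=(\lambda-\xi)(\mu^2-\xi^2)$ is nonnegative at every eigenvalue of $H$ except the simple eigenvalue $-\lambda$. Choose $(a,b)\ne0$ so that $w=[ap;bq]$ is orthogonal to the eigenvector for $-\lambda$. Then $w^T\omega(H)w\ge0$. Apply (10), rescale $a$ and $b$ as before, and divide by $-\kappa(\sigma^2-\mu^2)(u_1v_1)^2$. This shows that the form

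$$\lambda(1-LY/X)a^2+\lambda(1-LX/Y)b^2-2(\sigma-cL)ab,\qquad L=\frac{\mu^2-c^2}{\sigma^2-\mu^2}P^3\ge0, \tag{A6}$$

is not positive definite. Put

$$L_0=\frac{\lambda-\sigma}{\lambda-c}<1,\qquad g=\frac{h\theta-c}{\theta-c}\ge1.$$

We claim that $L_0\le Lg^3$. Suppose instead that $Lg^3<L_0$. Then $L<1$, so one diagonal coefficient of (A6) is positive, and its determinant must be nonpositive. Therefore

$$\lambda^2\Delta L\ge\lambda^2(1-L)^2-(\sigma-cL)^2=(\lambda-c)(L_0-L)\big[\lambda+\sigma-(\lambda+c)L\big]\ge2\lambda(\sigma-c)(L_0-L),$$

where the last step replaces $L$ by $L_0$ in the square bracket. Thus $L>0$, and

$$\Delta>\frac{2(\sigma-c)}\lambda(g^3-1)\ge\frac{6(\sigma-c)(g-1)}\lambda. \tag{A7}$$

On the other hand, $h-1=(g-1)(\theta-c)/\theta$, and (A5) gives

$$2(\sigma-c)-(\theta-c)\big(2+(h+1)P\big)=P(h-1)(\theta+c)\ge0.$$

Hence $\Delta\le2(\sigma-c)(g-1)/\theta$. Since $\theta\ge\lambda/3$, this contradicts (A7), and the claim follows.

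By (A5), $Pg=(\sigma-\theta)/(\theta-c)$. The claim can therefore be written as

$$-\omega(\sigma)\le\frac{\omega(c)}{(\theta-c)^3}(\sigma-\theta)^3\le\Gamma(\sigma-\theta)^3.$$

Lemma 1 with $\ell=-\mu$ gives (11). $\square$

**Proof of Corollary 1.** The Rayleigh quotient of $\tilde z$ is $\theta$, and all eigenvalues other than $\lambda$ lie in $[-\lambda,\mu]$. Hence

$$(\lambda-\mu)\sin^2\angle_M(\tilde z,\mathcal E)\le\lambda-\theta\le2\lambda\sin^2\angle_M(\tilde z,\mathcal E).$$

On $[\mu,\lambda]$, the denominator of $e$ increases from $\lambda^2-\mu^2$ to $4\lambda(\lambda-\mu)$. Therefore

$$e(\theta)\le\frac{\lambda-\theta}{\lambda-\mu}\le4e(\theta).$$

Combine these inequalities with $e(\theta_{k+1})\le e(\theta_k)^3$, which also holds trivially when $\theta_k=\lambda$. $\square$

**Proof of Theorem 2.** Put $\eta=(\lambda^2-\lambda_j^2)(\lambda-\lambda_{j+1})$. The cubic $f(\xi)=(\lambda^2-\xi^2)(\lambda_{j+1}-\xi)+\eta$ is nonnegative on $[-\lambda,\lambda_{j+1}]\cup[\lambda_j,\lambda]$, and hence on the spectrum of $H$.

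If (12) fails, then $\eta<(\nu-\lambda_{j+1})(\lambda^2-\sigma_i^2)$ for $i=1,2$, because $|\sigma_i|\le\theta_+$. In that case $\sigma<\lambda$ and

$$f_{\rm e}(\sigma_i)\le\nu(\lambda^2-\sigma_i^2),\qquad f_{\rm o}(\sigma_i)=-\sigma_i(\lambda^2-\sigma_i^2).$$

So (10) implies (A3), and Lemma A1 gives $e(\theta_+)\le e(\sigma)\le\Psi(e(\theta))$. $\square$

### Appendix A.4

**Proof of Theorem 3.** Let $\tau\in\{0,1\}$, $s\perp u$, $t\perp v$ and $\rho=G[s;t]+\tau r$. With $p=\tau u+s$ and $q=\tau v+t$,

$$(H-\theta I)[p;q]=[\alpha u;\beta v]+\rho,\qquad\alpha=r_b^Tt,\quad\beta=r_a^Ts.$$

Let $x,y$ be the whitened unit weight vectors. The projector $D=\operatorname{diag}(I-xx^T,I-yy^T)$ commutes with $H$. Hence $W=\|D[p;q]\|$ satisfies

$$\gamma W\le\big(\|r_b\|^2\|t\|^2\sin^2\varphi+\|r_a\|^2\|s\|^2\sin^2\psi\big)^{1/2}+\|\rho\|.$$

Since $t\perp v$, we have $|y^Tt|\le\|t\|\sin\psi$, and so

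$$\|t\|\cos\psi\le\|(I-yy^T)t\|\le\tau\sin\psi+W.$$

Likewise, $\|s\|\cos\varphi\le\tau\sin\varphi+W$. Both $\|t\|\sin\varphi$ and $\|s\|\sin\psi$ are thus at most $(\tau\sin\varphi\sin\psi+W\sin\varepsilon)/\cos\varepsilon$. It follows that

$$(\gamma\cos\varepsilon-\|r\|\sin\varepsilon)\,W\le\tau\|r\|\sin\varphi\sin\psi+\|\rho\|.$$

For $\tau=0$ and $\rho=0$, this gives $W=0$ and then $s=t=0$. So $G$ is invertible on $u^\perp\times v^\perp$, which proves the first assertion. For $\tau=1$, we have $\|p\|,\|q\|\ge1$. The left-hand side of (13) is then at most $W$. $\square$

### Appendix A.5

**Proof of Theorem 4.** (a) The argument adapts Temple's inequality. Drop the index $k$, and put $d=\theta_+-\theta$, $w=[p;q]\neq0$ and $w_0=[s;t]$. In (9), $\alpha=u^TTt$ and $\beta=s^TTv$, so

$$w^T(H-\theta I)w=\tau(\alpha+\beta)=-w_0^T(H-\theta I)w_0.$$

Both vectors lie in $\mathcal U\times\mathcal V$, and $\|w_0\|\le\|w\|$. Hence $|w^T(H-\theta I)w|\le d\|w\|^2$.

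The projection of $T^Tu$ onto $\operatorname{span}\{v,t\}$ has norm at most $\theta_+$, which gives $\alpha^2\le(\theta_+^2-\theta^2)\|t\|^2$. The same holds for $\beta$ and $s$. Therefore

$$\|(H-\theta I)w\|^2=\alpha^2+\beta^2\le(\theta_+^2-\theta^2)\|w\|^2.$$

The matrix $(H-\lambda_iI)(H-\lambda_{i+1}I)$ is positive semidefinite. Expanding it in powers of $H-\theta I$ and evaluating its quadratic form at $w$, we get

$$(\lambda_i-\theta)(\theta-\lambda_{i+1})\le d\,(\theta_++\theta+\lambda_i-\lambda_{i+1}).$$

This gives (14) if $\theta_+\le\lambda_i$, and (14) is immediate otherwise.

The sequence $\theta_k$ is nondecreasing and bounded. Either it is eventually equal to a canonical correlation, or it eventually stays in one interval $(\lambda_{i+1},\lambda_i)$. In the second case, (14) gives linear convergence to $\lambda_i$.

(b) We bound the residual by the increase of the Ritz value, as in [11,12]. In whitened coordinates, the hypothesis says that $\mathcal U$ contains $Sr_a$, where $S=R_AR_A^T$. The projection of $r_a$ onto $\mathcal U$ therefore has squared norm at least $\|r_a\|^2/\operatorname{cond}(A)$, because

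$$(r_a^TSr_a)^2\ge\|Sr_a\|^2\|r_a\|^2/\operatorname{cond}(A).$$

The projection of $Tv=\theta u+r_a$ onto $\mathcal U$ has norm at most $\theta_+$, and $r_a\perp u$. The same argument applies to $r_b$. With $\delta_k=\lambda_*-\theta_k$, we obtain

$$\|r_k\|^2\le\big(\operatorname{cond}(A)+\operatorname{cond}(B)\big)(\theta_{k+1}^2-\theta_k^2)=\mathcal O(\delta_k).$$

Thus $r_k\to0$.

Now let $\lambda_*$ be simple, and put $\varepsilon_k=\sin\angle_M(\tilde z_k,z_*)$. Expansion in eigenvectors gives $\varepsilon_k=\mathcal O(\|r_k\|)=\mathcal O(\delta_k^{1/2})$ and $\delta_k\le2\lambda_1\varepsilon_k^2$. For large $k$, Theorem 3 applies. It shows that $p$ and $q$ make angles $\varphi',\psi'=\mathcal O(\delta_k^{3/2})$ with the weight vectors for $\lambda_*$. Hence

$$\theta_{k+1}\ge\frac{|p^TTq|}{\|p\|\|q\|}\ge\lambda_*\cos\varphi'\cos\psi'-\lambda_1\sin\varphi'\sin\psi'=\lambda_*-\mathcal O(\delta_k^3).$$

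Finally, $\varepsilon_{k+1}=\mathcal O(\delta_{k+1}^{1/2})=\mathcal O(\delta_k^{3/2})=\mathcal O(\varepsilon_k^3)$. $\square$

### Appendix A.6

**Proof of Theorem 5.** Let $z=[u;v]$ and $w=\tau z+[s;t]\ne0$. The modified equation says that $(H-\theta I)w=\alpha z$ for a scalar $\alpha$. Since $\theta$ is not an eigenvalue of $H$, we have $\alpha\ne0$, and $z$ and $w$ are linearly independent.

Let $c\le\sigma$ be the Ritz values of $H$ on $\operatorname{span}\{z,w\}\subseteq\mathcal U\times\mathcal V$. Then $-\lambda_1\le c\le\theta\le\sigma\le\theta_+$. This plane contains $Hw$. As in Appendix A.2, there are weights $\rho_1,\rho_2\ge0$ such that

$$w^Tf(H)w=\rho_1f(\sigma)+\rho_2f(c)\qquad\text{whenever }\deg f\le3.$$

We have $w^T(H-\theta I)^3w=\alpha^2z^T(H-\theta I)z=0$ and $w^T(H-\theta I)^2w>0$. Hence

$$\rho_1(\sigma-\theta)^3=\rho_2(\theta-c)^3>0.$$

The cubic $\omega$ of the triple $(-\lambda_1,\lambda_{i+1},\lambda_i)$ is nonnegative on the spectrum of $H$. So $\rho_1\omega(\sigma)+\rho_2\omega(c)\ge0$, that is,

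$$\frac{-\omega(\sigma)}{(\sigma-\theta)^3}\le\frac{\omega(c)}{(\theta-c)^3}.$$

If $\theta_+<\lambda_i$, the left-hand side is positive. Then $\omega(c)>0$, so $c\in(-\lambda_1,\lambda_{i+1})$ and the right-hand side is at most $\Gamma$. Lemma 1 gives (11).

The nondecreasing sequence $\theta_k$ is either eventually equal to a canonical correlation or eventually confined to one interval $(\lambda_{i+1},\lambda_i)$. In the second case, $e(\theta_{k+1})\le e(\theta_k)^3$ with $e(\theta_k)<1$ for all large $k$, so $\theta_k\to\lambda_i$ cubically. $\square$
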